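\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{\bf Optimality of full designs for order-of-addition experiments with general pairwise constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\emph{Abstract}: An order-of-addition (OofA) experiment studies how a response depends on the sequence in which $m$ components are applied. Practical requirements often force some components to precede others. The full design, which gives equal weight to all feasible orders, is known to be $D$-optimal under the pairwise ordering model when the components form ordered groups with at most one further constraint in each group. This paper allows any number of constraints. For an arbitrary partial order, a necessary and sufficient condition is proved for the full design to be optimal under every concave and signed permutation invariant criterion. A necessary and sufficient condition for $D$- and $G$-optimality is proved for a class that contains all series-parallel constraints and all constraints of width two. Both conditions involve only three types of group: no constraint, one constraint, or a chain with one free component. An example shows that, for other groups, the $D$-optimal weights can be irrational.
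\end{quote}

\section{Introduction}

The response of an order-of-addition (OofA) experiment depends on the sequence of $m$ components. The standard tool for describing this dependence is the pairwise ordering (PWO) model of Van Nostrand (1995). Peng et al.\ (2019) proved that the full design, which contains all $m!$ orders, is optimal under this model for a large class of criteria. Their theorem makes the full design a benchmark, since any fraction with the same moment matrix is also optimal. Such fractions are studied by Voelkel (2019), Chen et al.\ (2020), Zhao et al.\ (2022) and Schoen and Mee (2023). Georgiou et al.\ (2026) obtain exact optimality results at neighboring run sizes.

In many applications only some orders can be run. A job may have to wait for several others, and a survey question may refer to earlier questions. Voelkel (2019) suggested carrying the benchmark over by matching the frequencies of the feasible orders. Zheng and Rios (2024) considered ordered groups of components under a transition-effect model. The work closest to the present paper is that of Chen et al.\ (2025). They proved that the full design on the feasible orders is optimal for all criteria of Peng et al.\ when the components form ordered groups. They also proved that it is $D$- and $G$-optimal when each group carries at most one additional constraint. They gave a four-component example in which it is not $D$-optimal, and left general constraints as an open problem.

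This paper determines how far those two theorems extend. The first is replaced by a necessary and sufficient condition that applies to every system of pairwise constraints. The second is replaced by a necessary and sufficient condition that applies to a wide class of systems. The class includes the series-parallel constraints used in scheduling (Lawler, 1978), and therefore all trees and all unions of chains. The results add one family, with arbitrarily many constraints in a group, to the known optimal cases, and they show that there is no other.

Section \ref{model} sets out the model and the three types of group. Section \ref{theory} states the optimality theorems. Section \ref{examples} examines experiments in which the full design is not optimal, and Section \ref{conclusion} concludes. All proofs are in the Appendix.

\section{Modeling for general pairwise constrained OofA experiments}\label{model}

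\subsection{Preliminaries}

Label the components $1,\ldots,m$, and write $a\prec b$ if the constraints force $a$ to precede $b$. Consistent constraints define a partial order $P$. Two distinct components are \emph{incomparable}, written $a\parallel b$, if neither $a\prec b$ nor $b\prec a$. Let $\Pi_P$ be the set of feasible orders. For $\pi\in\Pi_P$, put $I_{ab}(\pi)=1$ if $a$ precedes $b$ in $\pi$, and $I_{ab}(\pi)=-1$ otherwise. The factor of a comparable pair is constant and is dropped, which gives the model
\begin{equation}\label{mod}
y=\beta_0+\sum_{a<b,\ a\parallel b}\beta_{ab}I_{ab}(\pi)+\epsilon,\qquad \pi\in\Pi_P .
\end{equation}
This is the general model proposed in Section 6 of Chen et al.\ (2025).

Let $x(\pi)$ be the vector of the $p$ regressors, including the intercept. A design measure $\xi$ on $\Pi_P$ has moment matrix $M(\xi)=\sum_\pi\xi(\pi)x(\pi)x(\pi)^T$. The \emph{full design} is the uniform measure $\xi_0$. A measure is called \emph{$\phi$-optimal} if it maximizes $\phi(M(\xi))$ for every concave $\phi$ that satisfies $\phi(R^TMR)=\phi(M)$ for all signed permutation matrices $R$. This class contains the $A$-, $D$- and $E$-criteria.

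The equivalence theorem of Kiefer and Wolfowitz (1960) states that the following are equivalent for a measure $\xi$: it maximizes $\det M(\xi)$ ($D$-optimality); it minimizes $\max_\pi x(\pi)^TM(\xi)^{-1}x(\pi)$ ($G$-optimality); this maximum equals $p$.

\subsection{Groups and their types}

Join two components when they are incomparable. The connected components of this graph are called the \emph{groups} of $P$. They can be numbered $G_1,\ldots,G_{n_G}$ so that all of $G_g$ precedes all of $G_{g+1}$, and a feasible order consists of one feasible order of each group. A component is \emph{free} if it is incomparable to every other member of its group. A \emph{chain} is a set of mutually comparable components. Three types of group play a special role.
\begin{itemize}
\item[] \emph{Type I}: $G$ contains no comparable pair.
\item[] \emph{Type II}: $|G|\ge3$ and $G$ contains exactly one comparable pair.
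\item[] \emph{Type III}: $|G|\ge4$ and $G$ consists of a chain and one free component.
\end{itemize}
The pairwise-group model of Chen et al.\ (2025) is the case in which all groups are of Type I. Their mixed-pairwise model allows Types I and II.

\begin{example}\label{ex1}
A survey opens with questions 1 and 2 in either order. Its second part has questions $3\prec4\prec5\prec6$, each building on the previous one, and a question 7 that may appear anywhere in that part. Then $G_1=\{1,2\}$ is of Type I and $G_2=\{3,\ldots,7\}$ is of Type III. There are ten feasible orders and $p=6$.
\end{example}

The \emph{width} of a set is the largest number of mutually incomparable components in it. A set $X$ is a \emph{module} if each component outside $X$ precedes all of $X$, follows all of $X$, or is incomparable to all of $X$. Constraints are \emph{series-parallel} if they can be built from single components by two operations: placing one set entirely before another, and combining two sets with no constraint between them.

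\section{Optimality of full pairwise constrained OofA designs}\label{theory}

\subsection{$\phi$-optimality under arbitrary constraints}

The first theorem places no restriction on $P$.

\begin{theorem}\label{thm1}
Under Model \eqref{mod}, the full design is $\phi$-optimal if and only if every group is of Type I, II or III and at most one group is not of Type I.
\end{theorem}

Theorem 1 of Chen et al.\ (2025) is the sufficiency statement when all groups are of Type I. They also established it for an experiment that consists of a single group of Type II, and noted that $A$-optimality is lost with two groups of Type II. Theorem \ref{thm1} adds the remaining optimal cases, such as Example \ref{ex1}, and excludes every other partial order.

\subsection{$D$- and $G$-optimality}

The next theorem assumes optimality under the $D$-criterion only. Its converse part is therefore a stronger statement, and it takes up most of the Appendix.

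\begin{theorem}\label{thm2}
Under Model \eqref{mod}, the following statements hold.
\begin{itemize}
\item[(a)] If every group is of Type I, II or III, then the full design is $D$- and $G$-optimal.
\item[(b)] If the full design is $D$- or $G$-optimal, then every group that contains a free component or a module of width two is of Type I, II or III.
\end{itemize}
\end{theorem}

Part (a) extends Theorem 3 of Chen et al.\ (2025). Part (b) assumes nothing about the constraints outside the free component or the module. In particular, it gives the following characterization.

\begin{corollary}\label{cor1}
Suppose that each group satisfies at least one of these conditions: it is series-parallel; it has width at most two; it has a free component; it has two components with the same predecessors and the same successors. Then the full design is $D$- and $G$-optimal if and only if every group is of Type I, II or III.
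\end{corollary}

Within this class, a fraction that matches the moments of the full design is thus $D$-optimal among all design measures exactly for the three listed types. The benchmark values are as follows.

\begin{theorem}\label{thm3}
If every group is of Type I, II or III, then the optimal $G$-value is $p$ and the optimal $D$-value is $\det M(\xi_0)=\prod_{g=1}^{n_G}d(G_g)$, where
\[
d(G)=\frac{(|G|+1)^{|G|-1}}{3^{|G|(|G|-1)/2}}\ \text{ for Types I and II},\qquad
d(G)=\frac{4^{|G|-1}}{|G|^{|G|}}\ \text{ for Type III}.
\]
\end{theorem}

The values for Types I and II are due to Peng et al.\ (2019) and Chen et al.\ (2025).

\section{Experiments in which the full design is not optimal}\label{examples}

Chen et al.\ (2025) describe two four-component sequential ordering problems, with constraints $\{1\prec2,\,3\prec4\}$ and $\{1\prec2,\,1\prec3\}$. They report nonuniform $D$-optimal weights for the first. Corollary \ref{cor1} shows that the full design is not $D$-optimal for either. The second problem is solved below.

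\begin{proposition}\label{prop1}
Let $m=4$, $1\prec2$ and $1\prec3$. Give weight $(5-\sqrt5)/20$ to each of the four feasible orders with component 4 in position one or three, and weight $\sqrt5/20$ to each of the other four. This measure is $D$- and $G$-optimal. No exact design, of any run size, attains its $D$-value.
\end{proposition}

The loss from using the full design can be large.

\begin{example}
Let $P$ consist of two chains $a_1\prec\cdots\prec a_n$ and $b_1\prec\cdots\prec b_n$, so that $p=n^2+1$. The function $(1+I_{b_na_1})/2$ is the indicator of one of the $\binom{2n}{n}$ feasible orders. At that order $x^TM(\xi_0)^{-1}x=\binom{2n}{n}$. Hence the $G$-efficiency of the full design is at most $(n^2+1)/\binom{2n}{n}$, which is below $0.0006$ for $n=10$.
\end{example}

\section{Concluding remarks}\label{conclusion}

This paper identifies all systems of pairwise constraints for which the full design is $\phi$-optimal. It also identifies those for which it is $D$- and $G$-optimal, within a class that includes all series-parallel systems and all systems of width two. In both results the groups must be of Type I, II or III.

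The $D$-optimality question is not settled here for a group that has neither a free component nor a module of width two. It seems likely that the full design is never $D$-optimal for such a group. Describing the optimal nonuniform measures is a further problem, and Proposition \ref{prop1} shows that their weights need not be rational.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Chen, J., D.~K.~J. Lin, N. Rios, and X. Zhang (2025). Modeling and designs for constrained order-of-addition experiments. arXiv:2501.06559.
\item Chen, J., R. Mukerjee, and D.~K.~J. Lin (2020). Construction of optimal fractional order-of-addition designs via block designs. \emph{Statistics \& Probability Letters} 161, 108728.
\item Georgiou, S.~D., H. Evangelaras, and S. Stylianou (2026). Exact optimality and foldover designs in order-of-addition experiments. arXiv:2611.08793.
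\item Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12, 363--366.
\item Lawler, E.~L. (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. \emph{Annals of Discrete Mathematics} 2, 75--90.
\item Peng, J., R. Mukerjee, and D.~K.~J. Lin (2019). Design of order-of-addition experiments. \emph{Biometrika} 106, 683--694.
\item Schoen, E.~D. and R.~W. Mee (2023). Order-of-addition orthogonal arrays to study the effect of treatment ordering. \emph{Annals of Statistics} 51, 1877--1894.
\item Stanley, R.~P. (1986). Two poset polytopes. \emph{Discrete \& Computational Geometry} 1, 9--23.
\item Terrell, G.~R. (1983). A characterization of rectangular distributions. \emph{Annals of Probability} 11, 823--826.
\item Trotter, W.~T. (1992). \emph{Combinatorics and Partially Ordered Sets: Dimension Theory}. Johns Hopkins University Press.
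\item Van Nostrand, R.~C. (1995). Design of experiments where the order of addition is important. \emph{ASA Proceedings of the Section on Physical and Engineering Sciences}, 155--160.
\item Voelkel, J.~G. (2019). The design of order-of-addition experiments. \emph{Journal of Quality Technology} 51, 230--241.
\item Wolk, E.~S. (1962). The comparability graph of a tree. \emph{Proceedings of the American Mathematical Society} 13, 789--795.
\item Zhao, Y., D.~K.~J. Lin, and M.-Q. Liu (2022). Optimal designs for order-of-addition experiments. \emph{Computational Statistics \& Data Analysis} 165, 107320.
\item Zheng, J. and N. Rios (2024). Exact designs for order-of-addition experiments under a transition-effect model. arXiv:2411.03504.
\end{list}

\section*{Appendix}

\subsection*{A.1 Notation and preliminary lemmas}

Expectations refer to $\xi_0$, and $M=M(\xi_0)$. Let $y_{ab}=(1+I_{ab})/2$ be the indicator that $a$ precedes $b$, and let $V$ be the linear span of the regressors. An \emph{$ab$-edge} is a pair of feasible orders that differ by interchanging the adjacent components $a$ and $b$. A function is \emph{$ab$-odd} if its values at the two ends of every $ab$-edge sum to zero.

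Three standard facts are used.
\begin{itemize}
\item Any two feasible orders are joined by a sequence of edges.
\item Call a set $S$ \emph{convex} if $a\prec v\prec b$ with $a,b\in S$ implies $v\in S$. Every feasible order of a convex set occurs as a consecutive stretch of some order in $\Pi_P$. In particular, an $ab$-edge exists whenever $a\parallel b$, so the regressors are linearly independent.
\item Let $t=(t_v)$ be uniform on the order polytope $\{t\in[0,1]^m:t_a\le t_b\text{ if }a\prec b\}$. The order of the coordinates has law $\xi_0$. Given that order, the coordinates are uniform order statistics (Stanley, 1986).
\end{itemize}

For $a\parallel b$, let $r_{ab}\in V$ satisfy $\E(r_{ab}y_{ab})=1$ and be orthogonal to the constant and to the indicators of all other pairs. Orient each incomparable pair in either way, and let $Q$ be the inverse of the covariance matrix of the indicators. Then $r_e=\sum_fQ_{ef}(y_f-\E y_f)$. In particular, the coefficient of $y_f$ in $r_e$ equals that of $y_e$ in $r_f$.

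For a symmetric matrix $S$, we have $x^TSx-x'^TSx'=(x-x')^TS(x+x')$. Applying this along edges gives
\begin{equation}\label{quad}
x^TSx\text{ is constant on }\Pi_P\iff (Sx)_{ab}\text{ is $ab$-odd for all }a\parallel b .
\end{equation}
The mean of $x^TM^{-1}x$ is $p$, and $r_{ab}$ is a multiple of $(M^{-1}x)_{ab}$. The equivalence theorem therefore yields
\begin{equation}\label{odd}
\xi_0\text{ is $D$-optimal}\iff r_{ab}\text{ is $ab$-odd for all }a\parallel b .
\end{equation}
The groups are independent under $\xi_0$, so $x^TM^{-1}x-1$ is the sum of the corresponding quantities for the groups. Hence \emph{$\xi_0$ is $D$-optimal for $P$ if and only if it is $D$-optimal for each group separately}.

For $a\parallel b$, define
\[
Z_{ab}=\{(c,d): a\preceq c,\ d\preceq b,\ c\parallel d,\ (c,d)\ne(a,b)\}.
\]
If $(c,d)\in Z_{ab}$ and $c$ precedes $d$, then $a$ precedes $b$ and they are not adjacent.

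\begin{lemma}\label{L1}
The $ab$-odd functions in $V$ are the linear combinations of $I_{ab}$, the differences $y_{ua}-y_{ub}$ with $u\parallel a$ and $u\parallel b$, and the indicators $y_{cd}$ with $(c,d)\in Z_{ab}\cup Z_{ba}$.
\end{lemma}

\noindent\emph{Proof.} The listed functions are $ab$-odd. Merge $a$ and $b$ into one component that inherits the constraints of both, and call the resulting partial order $P^*$. The $ab$-edges correspond to the feasible orders of $P^*$. An incomparable pair other than $\{a,b\}$ becomes comparable in $P^*$ exactly when it belongs, in one orientation, to $Z_{ab}\cup Z_{ba}$. Two pairs become identical exactly when they are $\{u,a\}$ and $\{u,b\}$.

The listed functions are therefore completed to a basis of $V$ by the constant and one indicator for each incomparable pair of $P^*$. The edge averages of these additional functions are linearly independent, because the regressors of $P^*$ are. \qed

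\medskip
Call an ordered incomparable pair $(a,b)$ \emph{two-sided} if there are $a'\succ a$ with $a'\parallel b$ and $b'\prec b$ with $b'\parallel a$. The components $a'$ and $b'$ are its \emph{witnesses}. The next lemma is a form of a graph-theoretic result of Wolk (1962).

\begin{lemma}\label{L2}
A group with no two-sided pair has a free component.
\end{lemma}

\noindent\emph{Proof.} Let $u$ be incomparable to as many members as possible, and suppose that it is not free. By connectedness there are $v\parallel u$ and $w\parallel v$ with $w\neq u$ comparable to $u$. By the choice of $u$, some $z\parallel u$ with $z\ne v$ is comparable to $v$. Reversing $P$ if necessary, assume $u\prec w$. If $z\prec v$, then $(u,v)$ is two-sided with witnesses $w,z$. If $v\prec z$, then $w\parallel z$, and $(u,z)$ is two-sided with witnesses $w,v$. \qed

\begin{lemma}\label{L3}
If $P$ is a single group with a free component $u$ and $\xi_0$ is $D$-optimal, then $P$ is of Type I, II or III.
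\end{lemma}

\noindent\emph{Proof.} Let $P'$ consist of the other $n$ components. If $P'$ is a chain, the assertion holds. Otherwise $P'$ has a group $H$ with $h\ge2$ members.

Let $\sigma$ be the order of $P'$ and $\rho_a$ the rank of $a$ in $\sigma$. Independently of $\sigma$, the component $u$ falls uniformly in one of $n+1$ gaps. Thus $z_a=y_{au}-1+\rho_a/(n+1)$ lies in $V$ and has $\E(z_a\mid\sigma)=0$. With $\Gamma=\Cov(z)$ and $K=\Gamma^{-1}$, it follows that $r_{au}=\sum_bK_{ab}z_b$. By \eqref{odd}, for every $\sigma$,
\[
\tfrac12K_{aa}+\sum_{b\ne a}K_{ab}\,y_{ba}+\sum_bK_{ab}\Big(\frac{\rho_b}{n+1}-1\Big)=0 .
\]
Comparing the two ends of an edge of $P'$ gives
\[
K_{ab}=K_{ac}\quad(b\parallel c;\ b,c\ne a),\qquad K_{aa}=-nK_{ab}\quad(a\parallel b).
\]
Since $H$ is connected, its block of $K$ is $\kappa\{(n+1)I-J\}$ for some $\kappa>0$, where $J$ is the matrix of ones. Also, each row of $K$ outside $H$ is constant on $H$.

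For distinct $a,b\in H$, the difference of the corresponding unit vectors is therefore an eigenvector of $K$, and $\Var(z_a-z_b)=2/\{(n+1)\kappa\}$. This variance also equals $\E\{d(n+1-d)\}/(n+1)^2$, where $d=|\rho_a-\rho_b|$. The members of $H$ occupy $h$ consecutive ranks, so averaging over the pairs gives
\[
\frac1\kappa=\frac{(h+1)(2n+2-h)}{12(n+1)} .
\]
The residual variance of $\sum_{a\in H}z_a$ after linear regression on the $z_c$, $c\notin H$, is $h/\{\kappa(n+1-h)\}$. It is at least the mean conditional variance given $\sigma$ and these $z_c$. The latter is $\frac{h+1}{n+1}\cdot\frac{h(h+2)}{12}$, because the $h+1$ gaps adjacent to members of $H$ remain equally likely. Hence $(2n+2-h)/(n+1-h)\ge h+2$, which forces $h=n$.

Consequently $\Gamma$ is a multiple of $I+J$. For $t$ uniform on the order polytope of $P'$, the moments of uniform order statistics give
\[
\Gamma_{ab}=\frac{n+2}{n+1}\,\E\{\min(t_a,t_b)-t_at_b\}.
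\]
Let $b$ be maximal and $a\prec b$. Given the other coordinates, $t_b$ is uniform on $(\ell,1)$, where $\ell=\max_{c\prec b}t_c\geq t_a$. The equation $2\Gamma_{ab}=\Gamma_{aa}$ becomes $\E\{t_a(1-\ell)\}=\E\{t_a(1-t_a)\}$, so $\ell=t_a$ almost surely. This holds for every $a\prec b$, so a maximal component has at most one predecessor. By symmetry, a minimal component has at most one successor. The comparable pairs are thus disjoint.

Suppose that there are two of them, $a\prec b$ and $c\prec d$. The equation $\Gamma_{ac}-\Gamma_{ad}-\Gamma_{bc}+\Gamma_{bd}=0$ says that the mean length of $[t_a,t_b]\cap[t_c,t_d]$ is $\E\{(t_b-t_a)(t_d-t_c)\}=1/9$. The two intervals are independent, so that mean length is $\int_0^1\{2s(1-s)\}^2ds=2/15$. This contradiction shows that $P$ is of Type I or II. \qed

\subsection*{A.2 Proof of Theorem \ref{thm1}}

\emph{Sufficiency.} The argument is the symmetrization of Peng et al.\ (2019). Relabeling the components of a Type I group permutes $\Pi_P$ and multiplies $x$ by a signed permutation matrix. Averaging a measure over all such relabelings cannot decrease $\phi$. It makes the Type I groups uniform and independent of each other and of the exceptional group $G$, if there is one.

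The moment matrix is then block diagonal. Only the block of $x_G$, which consists of the intercept and the factors of $G$, depends on the measure. It suffices to find a transitive group of permutations $\theta$ of the feasible orders of $G$ such that $x_G(\theta\pi)=\pm R_\theta x_G(\pi)$, with $R_\theta$ a signed permutation matrix. The sign may depend on $\pi$. Averaging over $\theta$ then gives $\xi_0$ without decreasing $\phi$.

For Type II with $a\prec b$, the vector $x_G$ lists all $\binom{|G|}2$ factors, with $I_{ab}=1$ as the intercept. Identify each feasible order with the pair formed by itself and its reverse. Reversal changes the sign of the vector of factors, and the relabelings of $G$ act transitively on these pairs, as required.

For Type III, let $g=|G|$. With suitably oriented factors, the possible values of $x_G$ are $x^{(1)},\ldots,x^{(g)}$, where $x^{(i)}$ has $i$ entries $1$ followed by $g-i$ entries $-1$. The map $(v_1,\ldots,v_g)\mapsto(-v_g,v_1,\ldots,v_{g-1})$ sends $x^{(i)}$ to $x^{(i+1)}$ for $i<g$, and $x^{(g)}$ to $-x^{(1)}$. Its powers give the required group.

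\medskip
\emph{Necessity.} For $\nu=1,2,\ldots$, the criterion $-\sum_{e,f}M_{ef}^{2\nu}$ is concave, differentiable and signed permutation invariant. Since $\xi_0$ has full support, its optimality implies that $x^TSx$ is constant for $S=(M_{ef}^{2\nu-1})$. By \eqref{quad}, the function
\begin{equation}\label{power}
(\E I_{ab})^{2\nu-1}+\sum_{c<d,\ c\parallel d}\{\E(I_{ab}I_{cd})\}^{2\nu-1}I_{cd}
\end{equation}
is $ab$-odd for all $a\parallel b$.

Suppose that $(a_0,b_0)$ is two-sided. Among the incomparable pairs with $a\preceq a_0$ and $b_0\preceq b$, choose one in which $a$ cannot be lowered and $b$ cannot be raised. Then every predecessor of $a$ precedes $b$, and every successor of $b$ follows $a$. In the terminology of Trotter (1992), the pair is critical. It is still two-sided, with the same witnesses $a',b'$. Moreover, $Z_{ba}$ is empty and $Z_{ab}$ contains $(a',b)$. Applying Lemma \ref{L1} to \eqref{power} and comparing constant terms gives
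\begin{equation}\label{powersum}
(\E I_{ab})^{2\nu-1}=\sum_{(c,d)\in Z_{ab}}\{\E(I_{ab}I_{cd})\}^{2\nu-1}\qquad(\nu\ge1).
\end{equation}

Put $q=\E y_{ba}$, so that $\E I_{ab}=1-2q$. Fix $(c,d)\in Z_{ab}$ and let $q'=\E(y_{ab}y_{dc})$. Then $\E(I_{ab}I_{cd})=1-2q'$ and $q'=1-q-\E y_{cd}<1-q$.

We claim that $q'>q$. Take a feasible order in which $b$ precedes $a$, and interchange $a$ and $b$. The result is feasible. In it $a$ precedes $b$, $d$ precedes $c$, $b'$ precedes $a$, and $b$ precedes $a'$. This injection gives $q'\ge q$. If $c\ne a$, the constraints $a\prec b'$ and $d\prec c$ can be added to $P$ together, since a cycle through both would require $c\preceq a$. If $c=a$, then $d\neq b$, and the constraints $a'\prec b$ and $d\prec c$ can be added together. Either way, some order counted by $q'$ is not in the image of the injection. This proves the claim.

It follows that $|\E(I_{ab}I_{cd})|<\E I_{ab}$ for all $(c,d)\in Z_{ab}$, which contradicts \eqref{powersum} for large $\nu$. So there is no two-sided pair. By Lemma \ref{L2}, every group has a free component. Since $\xi_0$ is also $D$-optimal, Lemma \ref{L3} shows that every group is of Type I, II or III.

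Finally, a group of Type II or III has a factor with nonzero mean, namely that of a free component and the first constrained component. If two groups had such factors $I_{ab}$ and $I_{cd}$, then $I_{cd}$ would have a nonzero coefficient in \eqref{power}, by independence. Lemma \ref{L1} excludes this. \qed

\subsection*{A.3 Proof of Theorem \ref{thm2}}

Three more lemmas are needed.

\begin{lemma}\label{L4}
If $P$ is a single group of width two and $\xi_0$ is $D$-optimal, then $P$ consists of a chain and one free component.
\end{lemma}

\noindent\emph{Proof.} Let $a\parallel b$, and let $L_{ab}$ be the event that $a$ precedes $b$ and they are not adjacent. Let $\delta_{ab}$ be the squared $L^2$ distance from $\one_{L_{ab}}$ to the span $F_{ab}$ of the $y_{cd}$ with $(c,d)\in Z_{ab}$. The functions in $F_{ab}$ vanish outside $L_{ab}$.

No component is incomparable to both $a$ and $b$. By \eqref{odd} and Lemma \ref{L1}, $r_{ab}=\lambda I_{ab}+f+f'$ with $\lambda>0$, $f\in F_{ab}$ and $f'\in F_{ba}$. Since $r_{ab}$ is orthogonal to $F_{ab}$, the function $r_{ab}\one_{L_{ab}}$ is $\lambda$ times the residual of $\one_{L_{ab}}$ on $F_{ab}$. Its mean is therefore $\lambda\delta_{ab}$. Likewise $r_{ab}\one_{L_{ba}}$ has mean $-\lambda\delta_{ba}$, and the remaining orders cancel in pairs. As $\E r_{ab}=0$, we obtain $\delta_{ab}=\delta_{ba}$.

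Next, $\delta_{ab}>0$ if and only if $(a,b)$ is two-sided. On $L_{ab}$, each component between $a$ and $b$ belongs to $\{v\succ a:v\parallel b\}$ or to $\{v\prec b:v\parallel a\}$. Both sets are chains. If both are empty, so is $L_{ab}$. If only the second is empty, then $\one_{L_{ab}}=y_{a'b}\in F_{ab}$, where $a'$ is the least member of the first. The case in which only the first is empty is symmetric.

If neither is empty, let $a'$ be the least member of the first set and $b'$ the greatest member of the second. The set $\{b',a,b,a'\}$ is convex. Indeed, the choice of $a'$ and $b'$ excludes $a\prec v\prec a'$ and $b'\prec v\prec b$, and any $v$ with $b'\prec v\prec a'$ would satisfy one of these, being comparable to $a$ or $b$. Hence there are four feasible orders that agree except for a consecutive stretch, which reads
\[
b'a\,b\,a',\qquad a\,b'a'b,\qquad a\,b'b\,a',\qquad b'a\,a'b .
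\]
Every function in $V$ has the same sum over the first two as over the last two. The values of $\one_{L_{ab}}$ are $0,1,1,1$, so $\delta_{ab}>0$.

Thus $(b,a)$ is two-sided whenever $(a,b)$ is. Suppose that two-sided pairs exist, and choose one, $(a,b)$, whose first member is minimal. Let $b'\prec b$ be a witness. As $(b,a)$ is two-sided, there is $a''\prec a$ with $a''\parallel b$. Then $b'\parallel a''$, so $(a'',b)$ is two-sided with witnesses $a,b'$. This contradicts minimality. Lemma \ref{L2} now gives a free component, and the other components form a chain because the width is two. \qed

\medskip
For the next lemma, let $T_1<T_2<T_3$ be uniform order statistics on $(0,1)$. For bounded random functions $A,A'$ on $(0,1)$ that are independent of $T$, put
\[
\alpha(A)=A(T_3)-A(T_1),\qquad \gamma(A)=A(T_1)-2A(T_2)+A(T_3),
\]
\begin{align*}
\langle A,A'\rangle&=\sum_{h<h'}\Cov\{A(T_{h'})-A(T_h),\,A'(T_{h'})-A'(T_h)\}\\
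&=\tfrac32\Cov\{\alpha(A),\alpha(A')\}+\tfrac12\Cov\{\gamma(A),\gamma(A')\},\\
B(A,A')&=\Cov\{\alpha(A),\gamma(A')\}-\tfrac15\Cov\{\alpha(A'),\gamma(A)\}.
\end{align*}
Write $\|A\|^2=\langle A,A\rangle$ and $\iota(s)=s$. The use of Legendre expansions for correlations of order statistics goes back to Terrell (1983).

\begin{lemma}\label{L5}
We have $B(A,A')^2\le\frac4{15}\|A\|^2\|A'\|^2$. For nonrandom $A$, we also have $\E\{\alpha(\iota)\gamma(A)\}=\frac23\E\gamma(A)$ and $\E\{\gamma(\iota)\alpha(A)\}=0$.
\end{lemma}

\noindent\emph{Proof.} First let $A,A'$ be nonrandom. Constants play no role, so write $A=\sum_{\nu\ge1}a_\nu p_\nu$ and $A'=\sum_{\nu\ge1}a'_\nu p_\nu$, where $p_\nu$ are the orthonormal Legendre polynomials on $(0,1)$. Integration against the densities of the order statistics gives $\E\alpha(A)=\sqrt3\,a_1$, $\E\gamma(A)=3a_2/\sqrt5$ and
\[
\E\{\alpha(A)\gamma(A')\}=3\int_0^1(2s-1)A(s)A'(s)\,ds+12\int_0^1A'(s)\int_0^sA(v)\,dv\,ds .
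\]
Put $e_\nu=\sqrt{(2\nu+1)(2\nu+3)}$. The Legendre recurrences are
\[
(2s-1)p_\nu=\frac{\nu+1}{e_\nu}p_{\nu+1}+\frac{\nu}{e_{\nu-1}}p_{\nu-1},\qquad
\int_0^sp_\nu=\frac{p_{\nu+1}}{2e_\nu}-\frac{p_{\nu-1}}{2e_{\nu-1}} .
\]
They give
\[
\E\{\alpha(A)\gamma(A')\}=\sum_{\nu\ge1}\frac3{e_\nu}\{(\nu+3)a_\nu a'_{\nu+1}+(\nu-1)a_{\nu+1}a'_\nu\}.
\]
Since $\iota=\frac12+p_1/(2\sqrt3)$, the two identities follow.

Consider the versions of $\|\cdot\|^2$ and $B$ with second moments in place of covariances. They equal $6\sum_\nu a_\nu^2$ and $\frac{12}5a^TNa'$, where the only nonzero entries of $N$ are among
\[
N_{\nu,\nu+1}=(\nu+4)/e_\nu,\qquad N_{\nu+1,\nu}=(\nu-2)/e_\nu .
\]
The inequality for these versions follows if $N$ has operator norm at most $5/\sqrt{15}$, a number that exceeds $1.29$. By Schur's test, it suffices to bound the absolute row and column sums.
\begin{itemize}
\item Rows 1 and 2 have sums $5/\sqrt{15}$ and $1/\sqrt{15}+6/\sqrt{35}<1.28$. Row $\nu\ge3$ has sum at most $(2\nu+2)/(2\nu+1)\le8/7$.
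\item Columns 1, 2 and 3 have sums $1/\sqrt{15}$, $5/\sqrt{15}$ and $6/\sqrt{35}+1/\sqrt{63}<1.15$. Column $\nu+1\ge4$ has sum at most $(2\nu+3)/(2\nu+1)\le9/7$.
\end{itemize}

With covariances, $\|A\|^2=6(\frac14a_1^2+\frac{17}{20}a_2^2+\sum_{\nu\ge3}a_\nu^2)$, and $N_{12}$ and $N_{21}$ are multiplied by $\frac14$. Rescale the first two coordinates to restore the Euclidean norm. The only entries that change are those in positions $(1,2)$, $(2,1)$ and $(2,3)$, and their absolute values become less than $0.71$, $0.15$ and $1.11$. Every affected row and column sum is below $1.26$. So the inequality holds for nonrandom functions.

In general, split $A$ into its mean function and a fluctuation, and do the same for $A'$. Each form is the sum of the covariance form of the means and the expected second-moment form of the fluctuations. The two inequalities just proved, with the Cauchy--Schwarz inequality, give the result. \qed

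\begin{lemma}\label{L6}
If $P$ is a single group with a module $X$ of width two and $\xi_0$ is $D$-optimal, then $P$ has a free component.
\end{lemma}

\noindent\emph{Proof.} Replacing $X$ by one of its own groups, assume that $X$ is a single group of width two. Let $U$ be the set of components outside $X$ that are incomparable to $X$, and put $n=|U|$.

\medskip
\emph{Step 1: the structure of $X$.} The order $\sigma$ of $X$ is uniform. It is independent of the set of positions of $X$ together with the order of the other components. For $u\in U$ and $a\in X$, the function $\E(y_{ua}\mid\sigma)$ therefore depends only on the rank of $a$ in $\sigma$. The members of $X$ incomparable to $a$ form a chain, so every function of this rank lies in the model space of $X$. Hence conditioning on $\sigma$ maps $V$ into that space. In particular, for $a\parallel b$ in $X$, the function $\E(r_{ab}\mid\sigma)$ is the function $r_{ab}$ of the experiment on $X$ alone.

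All pairs in $Z_{ab}\cup Z_{ba}$ lie in $X$, and each $\E(y_{ua}-y_{ub}\mid\sigma)$ is $ab$-odd on $X$. By Lemma \ref{L1}, $\E(r_{ab}\mid\sigma)$ is $ab$-odd on $X$. Now \eqref{odd} and Lemma \ref{L4} show that $X$ consists of a chain $c_1\prec\cdots\prec c_j$ and a component $b$ incomparable to it. Put $k=j+1$. If $n=0$, then $X=P$ and the lemma is proved. Assume $n\ge1$.

\medskip
\emph{Step 2: a representation.} Let $t$ be uniform on the order polytope of $P$, and let $\cO$ be the $\sigma$-field generated by the $t_v$ with $v\notin X$. Given $\cO$, the coordinates of $X$ are confined to an interval, called the \emph{window}. Map the window affinely onto $(0,1)$, and let $s_v$ be the image of $t_v$. For $u\in U$ below or above the window, put $s_u=0$ or $1$. Let $w\le n$ be the number of members of $U$ inside the window.

Independently of $\cO$, the variable $s_b$ is uniform and $s_{c_1}<\cdots<s_{c_j}$ are the order statistics of $j$ further independent uniform variables. Let $T_1<\cdots<T_k$ be all $k$ points in increasing order, and let $i$ be the rank of $b$ among them. Then $i$ is uniform, and $i$, $T$ and $\cO$ are independent. For an $\cO$-measurable function $A$, write
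\[
m_h(A)=\E A(T_h),\qquad \delta_l(A)=m_{l+1}(A)-m_l(A).
\]

Let $r_l=r_{c_lb}$. By Lemma \ref{L1}, $r_l$ is a function of $i$ minus $D_l$, where
\[
D_l=A_l(s_b)-A_l(s_{c_l}),\qquad A_l(s)=\sum_{u\in U}\lambda_{lu}\one\{s_u<s\},
\]
for some constants $\lambda_{lu}$. Since $y_{c_lb}=\one\{i>l\}$, Step 1 determines $\E(r_l\mid i)$, and
\begin{equation}\label{rl}
r_l=k\big(\one\{i=l+1\}-\one\{i=l\}\big)-\{D_l-\E(D_l\mid i)\}.
\end{equation}
For all $l'$ and all $v\in X$, the variable $A_{l'}(s_v)$ is a combination of the $y_{uv}$ with $u\in U$. It is therefore orthogonal to $r_l$. The symmetry of $Q$, and Lemma \ref{L1} for the pair $\{u,b\}$, also give
\begin{equation}\label{ru}
r_{ub}=\sum_l\lambda_{lu}(y_{c_lu}-y_{c_lb})+(\text{a function of $\cO$ and $s_b$}),\qquad u\in U .
\end{equation}

\medskip
\emph{Step 3: the case $k\ge4$ is impossible.} Write $A=A_1$, $D=D_1$, $m_h=m_h(A)$ and
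\[
g=\frac1{k-3}\sum_{l=3}^{j}A(s_{c_l})-A(s_{c_2}).
\]
For fixed $\cO$ and $T$, the cases $i=1$ and $i=2$ give equal values of $g$ and opposite values of $r_1$. They cancel in the equation $\E(r_1g)=0$. Given $i\ge3$, we have $\E(D\mid i)=m_i-m_1$, and $\E(g\mid i)$ is a constant minus $m_i/(k-3)$. Hence
\begin{equation}\label{zero}
0=\Cov(D,g\mid i\ge3)+\frac{v}{k-3},
\end{equation}
where $v$ is the variance of the $k-2$ numbers $m_3,\ldots,m_k$.

Let $A_+(s)$ and $A_-(s)$ be the averages of $A$ over $(s,1)$ and $(0,s)$. Put $\psi=A_+-A_-$ and $\chi=A_+-A$. Given $\cO$, $T_2=s$ and $i\ge3$, the variables $D$ and $g$ are independent with means $\psi(s)$ and $\chi(s)$. Moreover,
\[
A_+(s)=\int_0^1A+s\psi(s),\qquad \chi(s)=(1-s)\{s\psi(s)\}'\quad\text{almost everywhere}.
\]
If $\bar m$ is the mean of $m_3,\ldots,m_k$, then $v\ge(\bar m-m_3)^2/(k-3)$ by the Cauchy--Schwarz inequality. Also $\bar m-m_3=\frac{k-3}{k-2}\E\chi(T_3)$. Thus \eqref{zero} implies
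\begin{equation}\label{zero2}
0\ge\E\{\psi(T_2)\chi(T_2)\}-\E\psi(T_2)\,\E\chi(T_2)+\frac{\{\E\chi(T_3)\}^2}{(k-2)^2}.
\end{equation}

Let $S$ have the $\mathrm{Beta}(3,k-1)$ law, independently of $\cO$, and put $\Psi=\psi(S)$. The laws of $T_2$ and $T_3$ are $\mathrm{Beta}(2,k-1)$ and $\mathrm{Beta}(3,k-2)$. Since $\psi$ is bounded, integration by parts gives
\begin{align*}
\E\{\psi(T_2)\chi(T_2)\}&=\tfrac{k-1}{k+1}\,\E\Psi^2, &
\E\psi(T_2)&=\tfrac2{k+1}\,\E(\Psi/S),\\
\E\chi(T_2)&=\tfrac2{k+1}\,\E\{\Psi(k-1/S)\}, &
\E\chi(T_3)&=\tfrac{k-2}{k+1}\,\E\big\{\Psi\big(\tfrac{k-2}{1-S}-k\big)\big\}.
\end{align*}
We have $\E(1/S)=(k+1)/2$ and $\E\{(k-2)/(1-S)\}=k+1$. Put $\mu=\E\Psi$, $q_1=\Cov(\Psi,1/S)$ and $q_2=\Cov\{\Psi,(k-2)/(1-S)\}$. Multiplying \eqref{zero2} by $(k+1)^2$ and expanding gives
\[
0\ge(k^2-1)\Var\Psi+(\mu+2q_1+q_2)^2-4q_1q_2 .
\]
On the other hand,
\[
4q_1q_2\le(q_1+q_2)^2\le\Var\Psi\cdot\Var\Big(\frac1S+\frac{k-2}{1-S}\Big),
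\]
and the last variance equals $(k+1)\{\frac{k-1}4+\frac3{k-3}-1\}$. This is less than $k^2-1$ for $k\ge4$. Therefore $\Var\Psi=0$, and then $\mu=0$.

So $\psi$ vanishes and $A$ is almost surely constant on $(0,1)$, which gives $D=0$. By \eqref{rl}, $\E(r_1y_{ub})=\Pr(T_1<s_u<T_2)$ for $u\in U$. This probability is positive, because $u$ can be adjacent to $b$. That contradicts the definition of $r_1$.

\medskip
\emph{Step 4: a lower bound.} Define
\[
\Theta_l=\frac{l(k-l)}k\,\delta_l(A_l)-\Cov\big(m_i(A_l),\one\{i>l\}\big),\qquad
\bar\Theta=\frac1j\sum_{l=1}^j\Theta_l .
\]
We show that
\begin{equation}\label{lower}
\bar\Theta\ge\frac n{n+k+1}.
\end{equation}
Let $Y=(y_{vb})$, where $v$ runs over the $n+j$ components incomparable to $b$, and let $Q_b$ be the corresponding block of $Q$. Let $C$ be the mean conditional covariance matrix of $Y$ given all coordinates except $t_b$. Let $W$ be its mean conditional covariance matrix given only the order of the components other than $b$.

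The matrix $Q_b^{-1}$ is the residual covariance matrix of $Y$ after linear regression on the other indicators. So $Q_b^{-1}-W$ is nonnegative definite, and $\tr(Q_bW)\le n+j$. Fix an order of the other components, and suppose that it leaves $N\le n+k$ places for $b$. For components of ranks $\rho\le\rho'$ in the window, the contributions to $W$ and $C$ are $\rho(N-\rho')/N^2$ and $\rho(N-\rho')/\{N(N+1)\}$. All other entries are zero. Hence $\tr(Q_bC)\le(n+j)(n+k)/(n+k+1)$. The conditional mean of $y_{vb}$ given the other coordinates is $1-s_v$, so
\begin{equation}\label{Delta}
\Delta:=\sum_{v\parallel b}\E\{r_{vb}(1-s_v)\}=n+j-\tr(Q_bC)\ge1-\frac2{n+k+1}.
\end{equation}

It remains to evaluate $\Delta$. Put $b_l(s)=\binom kls^l(1-s)^{k-l}$, so that $\sum_u\lambda_{lu}\E b_l(s_u)=\delta_l(A_l)$. Let $N_s$ be the number of $l$ with $s_{c_l}<s$. The binomial and beta laws give, for fixed $s$,
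\[
\Cov(\one\{N_s\ge l\},N_s)=\tfrac{l(k-l)}k\,b_l(s),\qquad
\Cov(\one\{s_{c_l}>s\},s_{c_l})=\tfrac{l(k-l)}{k^2}\,b_l(s).
\]

For $u\in U$, the function $r_{ub}$ is orthogonal to $\sum_ly_{uc_l}=j-N_{s_u}$. So $j\E\{r_{ub}(1-s_u)\}=\E(r_{ub}\eta_u)$, where $\eta_u=N_{s_u}-js_u$. The variable $\eta_u$ has mean zero given $\cO$ and $s_b$, so only the sum in \eqref{ru} contributes. We have $\E(y_{c_lu}\eta_u)=\frac{l(k-l)}k\E b_l(s_u)$. Also, $\eta_u-(y_{ub}-1+s_u)$ is a centered function of $\cO$ and $T$, hence independent of $i$. Therefore $\E(y_{c_lb}\eta_u)=\Cov(y_{ub},\one\{i>l\})$. Summing over $u$ gives
\[
\sum_{u\in U}\E\{r_{ub}(1-s_u)\}=\bar\Theta .
\]

For $v=c_l$, use \eqref{rl} with $\E(s_{c_l}\mid i)=(l+1-y_{c_lb})/(k+1)$ and $\E(D_l\mid i)=m_i(A_l)-m_{l+1}(A_l)+\delta_l(A_l)y_{c_lb}$. This gives
\begin{align*}
\E\{r_l(1-s_{c_l})\}&=\frac1{k+1}+\Cov(D_l,s_{c_l})+\frac{\Cov\{\E(D_l\mid i),y_{c_lb}\}}{k+1}\\
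&=\frac{1-\Theta_l}{k+1},
\end{align*}
because $\Cov(D_l,s_{c_l})=-\delta_l(A_l)\,l(k-l)/k^2$ and $\Var y_{c_lb}=l(k-l)/k^2$. Adding the terms yields $\Delta=1-2(1-\bar\Theta)/(k+1)$. Together with \eqref{Delta}, this proves \eqref{lower}.

\medskip
\emph{Step 5: an upper bound for $k=2,3$.} We show that $\bar\Theta\le n/(n+k+1)$, with equality only if $w=n$ almost surely. Put
\[
A_0(s)=\frac{\#\{u\in U:0<s_u<s\}}{w+1}.
\]
Given the whole order $\pi$, the $w+k$ points in the window are uniform order statistics. Hence, for every function $f$ of $\pi$,
\begin{equation}\label{A0}
\E\big[f\cdot\{A_0(T_{h'})-A_0(T_h)\}\big]
=\E\Big[f\cdot\frac{(w+k+1)(T_{h'}-T_h)-(h'-h)}{w+1}\Big].
\end{equation}
Below, $A$ denotes a linear combination of $A_0,\ldots,A_j$. Its increments between the points $T_h$ are functions of $\pi$, so they can serve as $f$. The right side of \eqref{A0} is then evaluated by conditioning on $\cO$.

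\smallskip
Let $k=2$, and write $d(A)=A(T_2)-A(T_1)$ and $\delta=\E d(A_1)$. Then $\bar\Theta=\delta/4$, and $\E(r_1D_1)=0$ gives $\Var d(A_1)=2\delta$. For a nonrandom function, $\E\{(T_2-T_1)d(A)\}=\frac12\E d(A)$. So \eqref{A0} yields
\[
\kappa:=\E d(A_0)=\E\frac w{3(w+1)},\qquad \Cov\{d(A_0),d(A)\}=(\tfrac12-\kappa)\E d(A).
\]
The Cauchy--Schwarz inequality gives $(\frac12-\kappa)\delta^2\le2\kappa\delta$. Thus
\[
\bar\Theta\le\frac{\kappa}{1-2\kappa}\le\frac n{n+3},
\]
and the last inequality is strict unless $w=n$ almost surely.

\smallskip
Let $k=3$, and use the notation of Lemma \ref{L5}. Let $A'$ be in the span of $A_1$ and $A_2$. The function $r_l$ is orthogonal to $A'(s_b)+A'(s_{c_l})-2A'(s_{c_{3-l}})$. The cases $i=l$ and $i=l+1$ cancel, and the remaining case gives $\Cov\{\alpha(A_l),\gamma(A')\}=0$. So $B$ vanishes on this span. Using this fact, orthogonality of $r_l$ to $A'(s_b)-A'(s_{c_l})$ becomes $\langle A_l,A'\rangle=6\delta_l(A')$.

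Here $2\delta_1=\E\alpha-\E\gamma$ and $2\delta_2=\E\alpha+\E\gamma$. The definition of $\Theta_l$ gives $9\Theta_1=4\delta_1(A_1)-\delta_2(A_1)$ and $9\Theta_2=4\delta_2(A_2)-\delta_1(A_2)$. With $F=(A_1+A_2)/2$ and $H=(A_2-A_1)/2$, we therefore have $B(F,H)=0$ and
\[
\|F\|^2=3\E\alpha(F),\qquad \|H\|^2=3\E\gamma(H),\qquad 18\bar\Theta=3\E\alpha(F)+5\E\gamma(H).
\]

For a nonrandom function, $\E\sum_{h<h'}(T_{h'}-T_h)\{A(T_{h'})-A(T_h)\}=\E\alpha(A)$. This identity, those of Lemma \ref{L5}, and \eqref{A0} give
\[
\kappa:=\E\alpha(A_0)=\E\frac w{2(w+1)},\qquad \E\gamma(A_0)=0,
\]
\[
\langle A_0,A\rangle=(1-\tfrac32\kappa)\E\alpha(A),\qquad B(A_0,A)=(\tfrac23-\kappa)\E\gamma(A).
\]
Put $A_*=3A_0/(1-\frac32\kappa)$. Then $\langle A_*,A\rangle=3\E\alpha(A)$ and $B(A_*,A)=2\E\gamma(A)$. It follows that
\[
\|A_*-F\|^2=3\{\E\alpha(A_*)-\E\alpha(F)\},\qquad B(A_*-F,H)=2\E\gamma(H).
\]
Lemma \ref{L5}, applied to $A_*-F$ and $H$, now gives $5\E\gamma(H)\le3\{\E\alpha(A_*)-\E\alpha(F)\}$. Hence
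\[
\bar\Theta\le\frac{\E\alpha(A_*)}6=\frac\kappa{2-3\kappa}\le\frac n{n+4}.
\]
Again the last inequality is strict unless $w=n$ almost surely.

\medskip
\emph{Step 6: conclusion.} By Steps 3--5, all of $U$ lies in the window almost surely. Suppose that $b$ is not free. Since $P$ is a single group, some component $v$ comparable to $b$ is incomparable to a component $u$ with $u\parallel b$. As $X$ is a module, $v$ is comparable to all of $X$, and so $u\in U$. Both relative orders of $u$ and $v$ have positive probability, and one of them puts $u$ outside the window. This contradiction shows that $b$ is free. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{thm2}.} By Section A.1, it suffices to consider a single group. Part (a) follows from the sufficiency part of Theorem \ref{thm1}. Part (b) follows from Lemmas \ref{L6} and \ref{L3}. \qed

\subsection*{A.4 Remaining proofs}

\noindent\emph{Proof of Corollary \ref{cor1}.} A group with one member is of Type I. A group of width two is itself a module of width two. Two components with the same predecessors and successors also form such a module. In the construction of a series-parallel group with at least two members, take a smallest set formed by a parallel operation. It is a module and consists of two chains, so it has width two. Theorem \ref{thm2} applies in every case. \qed

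\medskip
\noindent\emph{Proof of Theorem \ref{thm3}.} The $G$-value follows from Theorem \ref{thm2}(a). The determinant $\det M$ equals that of the covariance matrix of the factors, so it is a product over the groups. The factors for Types I and II are given in Theorems 2 and 4 of Chen et al.\ (2025). For Type III with $g$ components, the square matrix with rows $x^{(1)},\ldots,x^{(g)}$ from Section A.2 has determinant $\pm2^{g-1}$, as is seen by subtracting consecutive rows. The factor is thus $4^{g-1}/g^g$. \qed

\medskip
\noindent\emph{Proof of Proposition \ref{prop1}.} Let $\tau$ be the position of component 4. Give weight $\omega/2$ to each order with $\tau\in\{1,3\}$, and weight $1/4-\omega/2$ to each of the others. The functions
\[
\one\{\tau=1\},\quad\one\{\tau\ge2\},\quad(\tau-3)\one\{\tau\ge2\},\quad I_{23}\one\{\tau=3\},\quad I_{23}\one\{\tau\ne3\}
\]
form an orthogonal basis of $V$ under this measure $\xi$. Their squared norms are $\omega$, $1-\omega$, $1-2\omega$, $\omega$ and $1-\omega$. Hence
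\[
x^TM(\xi)^{-1}x=
\begin{cases}
1/\omega+1/(1-\omega),&\tau\in\{1,3\},\\
2/(1-\omega)+1/(1-2\omega),&\tau\in\{2,4\}.
\end{cases}
\]
Both values equal $p=5$ when $\omega=(5-\sqrt5)/10$, which proves optimality. The $D$-optimal moment matrix is unique, because $\log\det$ is strictly concave. Every $D$-optimal measure therefore puts the irrational mass $\omega$ on the event that 4 precedes 1, and no exact design does so. \qed

\end{document}
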